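# Which Circles Are Real? Completeness Relative to the Data in Causal Discovery from Soft Interventions with Known Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what controlled soft interventions with known targets reveal about a causal graph with latent confounders. Zhou & Kocaoglu (2026) compute the $\mathcal I$-PAG, which records every edge mark fixed by conditional independences and cross-domain invariances. We ask whether its circles are also left open by the distributions themselves. For $\mathcal I$-PAGs without bidirected edges, we give an exact criterion on the experimental design. Call a target a *proxy* if, for some other target $x$, it lies in a symmetric difference $I\Delta J$ that is minimal among those containing $x$. If every proxy is continuous, then every valid $\mathcal I$-MAG in the class arises from a model that reproduces all the distributions exactly. No sound method can then orient another mark. If even one proxy may be binary, there are faithful data that resolve a circle. We also give a guarantee for arbitrary graphs under designs without proxies, and show that the condition on bidirected edges cannot be dropped.

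## 1. Introduction

A causal discovery algorithm is called complete when it finds every edge mark shared by a Markov equivalence class. Its remaining circles are usually read as questions that the data cannot answer. Without latent variables this reading is justified, because equivalent DAGs generate the same distributions. With latent variables, equivalent graphs may impose different inequalities, and the reading needs a proof.

Known intervention targets make the issue concrete. Zhou & Kocaoglu (2026) show that an edge from an intervention node to a non-target must be carried by a target, called a transit node. Their realizability test decides whether transit nodes can be assigned consistently. It does not ask whether those nodes can carry the change that was actually observed.

For example, take $x\to y\to z$ with $x\leftrightarrow y$, and let $\mathcal I=\{\emptyset,\{x,z\}\}$. The mirror image, with $z$ as the transit node of $y$, is equivalent. Both edges therefore have circles at both ends. Now suppose that $z$ is almost always zero in both domains while $y$ changes drastically. Then $z$ cannot have carried the change, and the mirror image is refuted. If $x$ and $z$ are continuous, our results show that the two orientations can never be told apart.

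Our contributions are as follows.

- For every design, we determine exactly which targets must be continuous for $\mathcal I$-PAGs without bidirected edges to be complete relative to the data (Theorem 5.2). The criterion takes polynomial time to check.
- When the criterion holds, we construct a model of the data for every valid $\mathcal I$-MAG in the class. When it fails, we give a sound rule that orients an edge the $\mathcal I$-PAG leaves open.
- For designs without proxies and arbitrary graphs, we show that the data can add an arrowhead only between two nodes incident to compelled bidirected edges (Theorem 6.1). This exception does occur (Proposition 6.2).

## 2. Related Works

**Markov equivalence and interventional equivalence.** Chickering (1995) connects equivalent DAGs by covered edge reversals, which preserve the set of distributions. Zhang & Spirtes (2005) extend these transformations to MAGs, at the level of conditional independence. Kocaoglu et al. (2019) characterize equivalence under controlled soft interventions with latent variables. The completeness theorems of Zhang (2008), Jaber et al. (2020) and Zhou & Kocaoglu (2026) are relative to independences and invariances. Theorem 5.2 says when the last of these holds against every method with access to the full distributions.

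**Instrumental inequalities.** Pearl (1995) derives an inequality for discrete treatments and conjectures that continuous treatments impose no constraint. Bonet (2001) and Gunsilius (2021) study this conjecture, and the latter proves it. We borrow two things from this work: Pearl's inequality, and the idea that an outcome can recover the instrument from the treatment and a shared latent. That work concerns one fixed graph. Here discrete and continuous targets interact, orientations and transit nodes vary, and the new model must have a prescribed $\mathcal I$-MAG.

**Distributional equivalence with latent variables.** Henson et al. (2014), Evans (2016; 2023) and Ansanelli et al. (2025) compare the distributions of individual latent-variable graphs. Letting a child recompute a parent from shared inputs is a device from this literature. Our two-copy argument in Appendix A.10 is an inflation argument (Wolfe et al., 2019). Resolving a circle requires excluding all graphs with a given mark. To our knowledge, this has not been studied for known soft intervention targets.

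## 3. Preliminaries

**Models.** Each node $v\in\mathbf V$ has a real value $X_v$. A *model over* an acyclic directed mixed graph (ADMG) $\mathcal D$ has independent latents with values in standard Borel spaces. Each $X_v$ is a measurable function of its parents and of the latents it reads. Two nodes may read a common latent only if $\mathcal D$ joins them by $\leftrightarrow$. Functions may ignore arguments, so a model over $\mathcal D$ is also a model over any acyclic supergraph. Every latent-variable DAG model can be put in this form (Evans, 2016).

**Controlled soft interventions.** Fix a design $\mathcal I\subseteq2^{\mathbf V}$. Each pair of distinct $I,J\in\mathcal I$ has a node $F$ with $tar(F)=I\Delta J$. We call the members of $\mathbf K=\bigcup_F tar(F)$ *targets*. A target $v$ has two mechanisms, $f_v^0$ and $f_v^1$. Domain $I$ selects one through the *bit* $\beta_v=\mathbf 1[v\in I]$. Other nodes have one mechanism. A model thus generates a tuple $P=(P_I)_{I\in\mathcal I}$.

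A variable is *continuous* if, in each domain, its conditional law given the other observed variables is almost surely atomless.

**Augmented MAGs.** The augmented graph adds $F\to v$ for all $v\in tar(F)$. Its maximal ancestral graph (MAG) is $\mathcal I\text{-MAG}(\mathcal D)$. Every node counts as its own ancestor, and a *district* is a connected component of the bidirected edges. We use the inducing-path criterion in the following form:

$$a,b\text{ are adjacent in the MAG}\iff a,b\in\mathbf S\cup\mathrm{Pa}(\mathbf S)\text{ for a district }\mathbf S\text{ of the subgraph on }\mathrm{An}(\{a,b\}).\tag{1}$$

The mark at $a$ is a tail exactly when $a$ is an ancestor of $b$. The MAG has the same $m$-separations as the graph, and its non-adjacent nodes are separated by their other ancestors (Richardson & Spirtes, 2002).

**The equivalence class.** A tuple is *$c$-faithful* to $\mathcal D$ if its independences and invariances are exactly those entailed by the augmented graph. Two graphs entail the same ones if and only if their $\mathcal I$-MAGs are Markov equivalent (Kocaoglu et al., 2019, Thm. 2).

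Throughout, $P$ is generated over a graph $\mathcal D_*$ and is $c$-faithful to it. *The class* consists of the ADMGs equivalent to $\mathcal D_*$, or of their $\mathcal I$-MAGs. The $\mathcal I$-PAG $\mathcal P$ shows the marks common to these $\mathcal I$-MAGs and has circles elsewhere.

**Edge reversals.** A *spouse* is a neighbor through $\leftrightarrow$. An edge $a\to b$ of a MAG is *covered* if $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$ and $a,b$ have the same spouses.

**Theorem 3.1** (Zhang & Spirtes, 2005, Prop. 2, Lemma 2 and proof of Thm. 2; Chickering, 1995, for DAGs).

1. *Every MAG $\mathcal M$ has an equivalent MAG that contains all directed edges of $\mathcal M$ and whose bidirected edges occur in every equivalent MAG. It is called a loyal equivalent graph (LEG) of $\mathcal M$.*
2. *Reversing a covered edge gives an equivalent MAG.*
3. *Two equivalent LEGs are connected by covered reversals, each of which removes one difference between them.*

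## 4. Explanations of Interventional Data

**Definition 4.1.** An $\mathcal I$-MAG $\mathcal M$ in the class *explains* $P$ if $P$ is generated by a model over some $\mathcal D$ with $\mathcal I\text{-MAG}(\mathcal D)=\mathcal M$. We call $\mathcal P$ *exact* for $P$ if each circle is a tail in one explanation and an arrowhead in another.

The explanations are precisely the $\mathcal I$-MAGs that could have produced $P$ under $c$-faithfulness. Exactness therefore means that no method sound under that assumption can improve on $\mathcal P$.

Let $T_{\mathcal D}(v)$ be the district of $v$ in $\mathcal D[\mathrm{An}(v)]$. For $v\notin tar(F)$, the transit set of Zhou & Kocaoglu (2026) is $tar(F)\cap T_{\mathcal D}(v)$.

Call $\mathcal D$ *saturated* if it contains all edges of its $\mathcal I$-MAG within $\mathbf V$, and contains $a\leftrightarrow b$ whenever a bidirected path joins $a$ and $b$ inside $\mathrm{An}(\{a,b\})$. The first lemma collects routine facts (cf. Hu & Evans, 2020).

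**Lemma 4.2.** *Let $\mathcal M=\mathcal I\text{-MAG}(\mathcal D)$, $T=T_{\mathcal D}$ and $pa(v)=\mathrm{Pa}_{\mathcal M}(v)\cap\mathbf V$.*

*(a) $F$ is adjacent to $v$ if and only if $tar(F)$ meets $T(v)$. Also, $pa(v)=(T(v)\cup\mathrm{Pa}_{\mathcal D}(T(v)))\setminus\{v\}$. If $u\in T(v)$, then $T(u)\subseteq T(v)$ and $pa(u)\subseteq pa(v)$.*

*(b) $\mathcal D$ has a saturated supergraph with the same $\mathcal I$-MAG.*

*(c) Suppose $\mathcal D$ is saturated and $v$ has no spouse in $\mathcal M$. If $w\notin T(v)$ is joined to $v$ by a bidirected path of $\mathcal D$ inside $\mathrm{An}(\{v,w\})$, then $v\in T(w)$.*

A MAG equivalent to a valid $\mathcal I$-MAG need not be valid. A LEG always is.

**Lemma 4.3.** *If $\mathcal M^\circ$ is a LEG of $\mathcal I\text{-MAG}(\mathcal D)$, then $\mathcal D$ has a saturated supergraph with $\mathcal I$-MAG $\mathcal M^\circ$. In particular, a LEG of an explanation is an explanation.*

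## 5. Proxies and the Exactness Criterion

### 5.1. The Criterion

**Definition 5.1** (Proxy). A target $z$ is a *proxy* if, for some target $x\ne z$, it belongs to an inclusion-minimal member of $\{tar(F):x\in tar(F)\}$. Let $\mathbf\Pi$ be the set of proxies.

**Theorem 5.2.** *Fix a design with $\mathbf K\ne\mathbf V$ and a set $\mathbf\Gamma\subseteq\mathbf K$. Consider all pairs $(\mathcal D_*,P)$ for which the variables in $\mathbf\Gamma$ are continuous and $\mathcal P$ has no bidirected edge. The following are equivalent.*

1. *$\mathbf\Pi\subseteq\mathbf\Gamma$.*
2. *For every such pair, every $\mathcal I$-MAG in the class explains $P$.*
3. *For every such pair, $\mathcal P$ is exact for $P$.*

*The implications $1\Rightarrow2\Rightarrow3$ also hold when $\mathbf K=\mathbf V$.*

The graphical hypothesis says only that no bidirected edge is compelled. The true graph may be heavily confounded, and members of the class may have bidirected edges. Three designs illustrate the criterion.

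- If each target $x$ has an $F$ with $tar(F)=\{x\}$, there are no proxies and no continuity is needed. This covers observational data together with single-target experiments.
- If $\mathcal I=\{\emptyset,I\}$ and $|I|\ge2$, every target is a proxy.
- If $\mathcal I=\{\emptyset,\{a\},\{b\},\{a,b,x\}\}$, the proxies are $a$ and $b$. The two targets that were perturbed alone must be continuous, while $x$ may be binary.

### 5.2. Realization of the Data

We first identify what a node can learn about the domain, whichever transit nodes it has. Let $cl(\mathbf S)$ be the set of targets $x$ such that every $tar(F)$ containing $x$ meets $\mathbf S$. Equivalently, the bits of $\mathbf S\cap\mathbf K$ determine $\beta_x$ across the domains. For $\mathcal D$ in the class, put

$$K(v)=cl(T_{\mathcal D}(v)),\qquad C(v)=cl(K(v)\cap\mathbf\Pi),\qquad H(v)=K(v)\setminus C(v).$$

The bits in $C(v)$ will reach $v$ without loss through continuous proxies. Those in $H(v)$ may be erased on the way.

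Call $z$ an *anchor* if $z\in H(z)$. Let $A(v)$ be the smallest set that contains $H(v)$ and contains $H(z)$ for each of its members $z$.

**Lemma 5.3.** *The sets $K(v),C(v),H(v),A(v)$ do not depend on the choice of $\mathcal D$ in the class. They coincide for nodes with the same $F$-neighbors. For every $\mathcal D$ in the class:*

*(a) $C(v)=cl(T_{\mathcal D}(v)\cap\mathbf\Pi)$ and $A(v)\subseteq T_{\mathcal D}(v)$;*

*(b) if $u\in T_{\mathcal D}(v)$, then $C(u)\subseteq C(v)$;*

*(c) every member of $A(v)$ is an anchor, no proxy is an anchor, and every target $v$ that is not an anchor lies in $C(v)$.*

These sets allow a description of the data that does not refer to a choice of transit nodes.

**Definition 5.4** (Erasure form). Take a DAG with $A(v)\setminus\{v\}\subseteq pa(v)$ for all $v\in\mathbf V$. In an *erasure form* on this DAG, each $v$, in topological order, draws $W_v$ from a kernel

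$$k_v\big(\cdot\mid X_{pa(v)},\,R_{A(v)\setminus\{v\}},\,\beta_{C(v)}\big).$$

If $v$ is not an anchor, then $X_v=W_v$. If $v$ is an anchor, then $W_v=(W_v^0,W_v^1)$ is a pair and $X_v=W_v^{\beta_v}$. In that case $R_v=\beta_v$ if $W_v^0\ne W_v^1$, and $R_v={?}$ otherwise.

**Lemma 5.5.** *If a DAG $\mathcal M_0$ explains $P$, then an erasure form on $\mathcal M_0$ generates $P$.*

**Lemma 5.6.** *If an erasure form on one DAG among the $\mathcal I$-MAGs of the class generates $P$, then the same holds for every such DAG.*

An erasure form is not yet a model, since its nodes read bits other than their own. The next lemma removes this access.

**Lemma 5.7.** *Suppose all proxies are continuous. Let $\mathcal M$ be in the class and have a LEG $\mathcal M^\circ$ that is a DAG. If an erasure form on $\mathcal M^\circ$ generates $P$, then $\mathcal M$ explains $P$.*

### 5.3. A New Orientation Rule

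The converse turns Pearl's inequality into an orientation rule. We continue the numbering of Zhou & Kocaoglu (2026).

**Rule 12.** Let $x\in I\Delta J$ and $y\notin I\Delta J$ be adjacent. Let $\mathbf Z$ contain every member of $(I\Delta J)\setminus\{x\}$ that is an ancestor of $y$ in some graph of the class. Orient $x\to y$ if, for some value $\zeta$ and Borel set $B$,

$$P_I(X_{\mathbf Z}=\zeta,\ X_y\in B)+P_J(X_{\mathbf Z}=\zeta,\ X_y\notin B)>1.\tag{2}$$

**Lemma 5.8.** *An edge oriented by Rule 12 has that orientation in every explanation.*

For each proxy $z$ of any design with $\mathbf K\neq\mathbf V$, Appendix A.8 gives data on which Rule 12 resolves a $\circ\!\!-\!\!\circ$ edge. Every variable other than $z$ is continuous in that example.

## 6. Compelled Bidirected Edges

Call a node *bound* if it is incident to a bidirected edge of $\mathcal P$.

**Theorem 6.1.** *Suppose the design has no proxies, and let $\mathcal D_*$ and the variable types be arbitrary. Every circle of $\mathcal P$ is a tail in some explanation, except possibly on a $\circ\!\!-\!\!\circ$ edge between two bound nodes. In particular, both directions of every other $\circ\!\!-\!\!\circ$ edge occur in explanations.*

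**Proposition 6.2.** *For $\mathcal I=\{\emptyset\}$, there is a faithful distribution on five variables such that $\mathcal P$ contains $a\circ\!\!-\!\!\circ b$ but every explanation contains $a\to b$. The variables can be all binary or all continuous.*

Thus neither the graphical hypothesis of Theorem 5.2 nor the exception in Theorem 6.1 can be removed.

## 7. Conclusion

When no bidirected edge is compelled, the proxies of a design are exactly the targets whose continuity guarantees that the $\mathcal I$-PAG contains every identifiable mark. These are population results for unrestricted mechanisms, and parametric assumptions may identify more. We have not characterized exactness for classes with compelled bidirected edges.

## A. Proofs

### A.1. Proof for Lemma 4.2

(a) The node $v$ has no child in $\mathrm{An}(v)$. When (1) is applied to $v$ and an ancestor or an $F$ node, the district must therefore be $T(v)$. This gives the first two claims. If $u\in T(v)$, then $\mathrm{An}(u)\subseteq\mathrm{An}(v)$, and both inclusions follow.

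(b) Add the directed edges of $\mathcal M[\mathbf V]$. Add $a\leftrightarrow b$ whenever a bidirected path joins $a,b$ inside $\mathrm{An}(\{a,b\})$. Ancestor relations do not change. In any ancestral set, the districts $\mathbf S$ do not change, and by (a) neither do the sets $\mathbf S\cup\mathrm{Pa}(\mathbf S)$. So the $\mathcal I$-MAG is unchanged.

If $a\leftrightarrow b$ is in $\mathcal M$, neither endpoint has a child in $\mathrm{An}(\{a,b\})$. By (1) both lie in one district there, so this edge has been added too.

(c) Saturation gives $v\leftrightarrow w$ in $\mathcal D$. The two nodes are adjacent in $\mathcal M$, necessarily by a directed edge. If $w$ were an ancestor of $v$, it would lie in $T(v)$. So $v\to w$, and $v\in T(w)$. ∎

### A.2. Proof for Lemma 4.3

Assume $\mathcal D$ is saturated, and add the directed edges of $\mathcal M^\circ[\mathbf V]$. The resulting augmented graph has the ancestor relation of $\mathcal M^\circ$. Adding edges destroys no inducing path, so it suffices to exclude new adjacencies.

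Take an inducing path between $a$ and $b$ in the new graph. It lies in $\mathbf S=\mathrm{An}_{\mathcal M^\circ}(\{a,b\})$. Each added edge is parallel to a bidirected edge of $\mathcal D$. Substituting these edges gives a path in the old augmented graph whose internal nodes are all colliders in $\mathbf S$.

Thus $a,b$ are $m$-connected given $\mathbf S\setminus\{a,b\}$ in the old graph, and hence in $\mathcal M^\circ$. So they are adjacent in $\mathcal M^\circ$. Finally, saturate again. ∎

### A.3. Proof for Lemma 5.3

By Lemma 4.2(a), $x\in K(v)$ if and only if every $F$ with $x\in tar(F)$ is adjacent to $v$. The other three sets are determined by the sets $K(\cdot)$. This proves the opening claims.

Write $T=T_{\mathcal D}(v)$ and let $x\in K(v)\setminus T$. Each $tar(F)$ containing $x$ includes a minimal such set. That set meets $T$ in a node other than $x$, which is a proxy. Hence

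$$K(v)\setminus T\subseteq cl(T\cap\mathbf\Pi).$$

It follows that $K(v)\cap\mathbf\Pi\subseteq cl(T\cap\mathbf\Pi)$. Since $cl$ is monotone and idempotent, $C(v)=cl(T\cap\mathbf\Pi)$ and $H(v)\subseteq T$. Lemma 4.2(a) now gives $A(v)\subseteq T$ and (b).

If $z\in H(u)$ for some $u$, then $C(z)\subseteq C(u)$, so $z\notin C(z)$ and $z$ is an anchor. The rest of (c) holds because $v\in K(v)$ for every target $v$. ∎

### A.4. Proof for Lemma 5.5

Take a model of $P$ over a saturated graph with $\mathcal I$-MAG $\mathcal M_0$, and fix a topological order of $\mathbf V$. Run the model with independent fair bits $\beta$. For an anchor $v$, let $W_v$ be the pair $(f_v^0,f_v^1)$ evaluated at the actual inputs of $v$. For other nodes let $W_v=X_v$. Define $R$ as in Definition 5.4.

Fix $v$. The earlier anchors whose $R$-variables are still needed form the set

$$\mathbf L_v=\{z<v: z\in A(w)\text{ for some }w\ge v\}.$$

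*Step 1: $\mathbf L_v\cap T(v)=A(v)\setminus\{v\}$.* The inclusion $\supseteq$ follows from Lemma 5.3(a). Conversely, let $z\in T(v)\setminus\{v\}$ and $z\in A(w)$ with $w>v$. There is a chain $z=z_0,\dots,z_m=w$ with $z_j\in H(z_{j+1})$. Choose $i$ with $z_i\le v<z_{i+1}$.

The sets $T(z_i)$, $T(v)$ and $T(z_{i+1})$ all contain $z$. Lemma 4.2(c) gives $z_i\in T(v)$ and $v\in T(z_{i+1})$. So $z_i\in K(v)$, while $z_i\notin C(z_{i+1})\supseteq C(v)$. Hence $z_i\in H(v)$ and $z\in A(v)$.

*Step 2:*

$$W_v\perp\!\!\!\perp(X_{<v},R_{\mathbf L_v},\beta)\ \big|\ (X_{pa(v)},R_{A(v)\setminus\{v\}},\beta_{C(v)}).\tag{3}$$

For each $z\in H(v)\setminus\{v\}$, change the order of generation. First generate $(X_z,R_z)$ using a private fair coin $\gamma_z$ in place of $\beta_z$. Then set $\beta_z=R_z$ if $R_z\ne{?}$, and toss a fresh coin otherwise. The joint law is unchanged. Now $\beta_z$ is a childless child of $R_z$.

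Consider the resulting DAG on the latents, the coins, $\beta$, $X_{<v}$, $R_{\mathbf L_v}$ and $W_v$. Let $\mathbf N$ consist of $W_v$, the coins $\gamma_z$, and the latents read by $T(v)$. By Lemma 4.2(c), every earlier node that reads one of these latents lies in $T(v)$.

The children of $\mathbf N$ are therefore among $W_v$, $X_{T(v)\setminus\{v\}}$ and $R_{\mathbf L_v\cap T(v)}$. Their parents outside $\mathbf N$ are among $X_{pa(v)}$ and the bits of targets in $T(v)\setminus H(v)$. Those targets lie in $C(v)$. Here we use that $W_v$ does not read $\beta_v$ when $v$ is an anchor.

By Step 1, the conditioning set in (3) contains every neighbor of $\mathbf N$ in the moral graph. This proves (3).

*Step 3.* Let $k_v$ be the conditional law of $W_v$ given the conditioning variables in (3). By induction on $v$, the erasure form and the model give the same law to $(\beta,X_{<v},R_{\mathbf L_v})$. Indeed, (3) extends the equality to $W_v$, hence to $X_v$ and $R_v$, and the next set $\mathbf L$ is contained in $\mathbf L_v\cup\{v\}$.

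So the laws of $(\beta,X)$ agree. Conditioning on the bits of domain $I$ gives $P_I$. ∎

### A.5. Proof for Lemma 5.6

Connect the two DAGs by the reversals of Theorem 3.1(3). Edges out of $F$ nodes are never reversed. Neither is an edge $z\to v$ with $z\in A(v)$, since Lemma 5.3(a) puts it in both DAGs.

Let $a\to b$ be a reversed edge. It is covered, so $a,b$ have the same $F$-neighbors. Hence $A(a)=A(b)$ and $C(a)=C(b)$. Neither node is an anchor, since it would then belong to the set $A$ of the other.

Thus $k_a$ and $k_b$ together form a kernel for $(X_a,X_b)$ given $(X_{pa(a)},R_{A(a)},\beta_{C(a)})$. Disintegrate this kernel with $b$ first. The result is an erasure form on the reversed DAG with the same joint law. ∎

### A.6. Proof for Lemma 5.7

Choose saturated graphs $\mathcal D\subseteq\mathcal D^\circ$ with $\mathcal I$-MAGs $\mathcal M$ and $\mathcal M^\circ$. Write $pa,T$ and $pa^\circ,T^\circ$ for their respective sets. Then $T(v)\subseteq T^\circ(v)$. A node in $pa^\circ(v)\setminus pa(v)$ is a spouse of $v$ in $\mathcal M$, so

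$$pa^\circ(v)\setminus pa(v)\subseteq T^\circ(v).\tag{4}$$

Give each node a latent $U_v=(U_v^0,U_v^1)$, with all coordinates independent and uniform. Run the erasure form by sampling $k_v$ with $U_v^{\beta_v}$ if $v$ is a proxy, and with $U_v^0$ otherwise. We show that $X_v$ is almost surely a function of $X_{pa(v)}$, $U_{T^\circ(v)}$ and its own bit, with the same function in all domains.

*Step 1: $W_v=\Phi_v(\beta_{C(v)},X_{pa(v)},U_{T^\circ(v)})$ for a fixed measurable $\Phi_v$.* Visit the nodes $t\in T^\circ(v)$ in a topological order of $\mathcal M^\circ$. We have $pa^\circ(t)\subseteq pa^\circ(v)$, $A(t)\subseteq T^\circ(v)$ and $C(t)\subseteq C(v)$. By (4), every argument of $k_t$ is either given or computed earlier. So $W_t$ can be computed.

For $t\ne v$, we also need $X_t$ and, for an anchor, $R_t$. There are three cases.

- If $t$ is not an anchor, then $X_t=W_t$.
- If $t$ is an anchor in $pa(v)$, then $X_t$ is given. Comparing it with the pair $W_t$ yields $R_t$.
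- If $t$ is an anchor outside $pa(v)$, then $t\in K(v)\setminus T(v)\subseteq C(v)$. So $\beta_t$ is given, and it yields both.

On inconsistent inputs, use arbitrary defaults. The latent $U_v$ enters only at the last step. In particular, if $v$ is a proxy and its supplied bit is $b$, then $\Phi_v$ does not read $U_v^{1-b}$.

*Step 2: the bit of a proxy $z$ is almost surely a fixed function of $(X_z,X_{pa(z)},U_{T^\circ(z)})$.* We use induction along the order. By Lemma 4.2(a), the listed variables suffice to recover the bits of all proxies in $T(z)\setminus\{z\}$.

Since $C(z)=cl(T(z)\cap\mathbf\Pi)$, the domains consistent with those bits give at most one candidate for $\beta_{C(z)}$ for each value of $\beta_z$. If there is only one candidate in total, we are done. Otherwise evaluate $\Phi_z$ on both, obtaining $\xi^0$ and $\xi^1$.

Suppose the true bit is $b$, so that $X_z=\xi^b$. Condition on all latent coordinates except $U_z^b$. This fixes $\xi^{1-b}$ and the arguments of $k_z$, and leaves $X_z$ with law $k_z$.

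This law is almost surely atomless. To see this, note that the law of $X_z$ given $X_{pa^\circ(z)}$ is atomless, because $z$ is continuous. Conditioning further on the finite-valued $R$-variables gives a law that is absolutely continuous with respect to it.

Hence $X_z\ne\xi^{1-b}$ almost surely, and comparison recovers $b$.

*Step 3: the model.* By Step 2, each $v$ can recover the bits of the proxies in $T(v)\setminus\{v\}$ from $X_{pa(v)}$ and $U_{T^\circ(v)}$. Together with its own bit, if it has one, these determine $\beta_{C(v)}$. The node evaluates $\Phi_v$ and outputs $W_v$, or $W_v^{\beta_v}$ if it is an anchor. By induction, this model agrees almost surely with the erasure form in each domain.

It is a model over the graph $\mathcal E$ obtained from $\mathcal D$ by adding $v\leftrightarrow w$ whenever $T^\circ(v)\cap T^\circ(w)\neq\emptyset$. Saturation of $\mathcal D^\circ$ gives $\mathcal D\subseteq\mathcal E\subseteq\mathcal D^\circ$.

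The $\mathcal I$-MAGs of the outer two graphs have the same skeleton, and adding edges preserves inducing paths. So the $\mathcal I$-MAG of $\mathcal E$ has that skeleton too. Since $\mathcal E$ has the directed edges of $\mathcal D$, its $\mathcal I$-MAG is $\mathcal M$. ∎

### A.7. Proof for Lemma 5.8

Suppose $x$ is not an ancestor of $y$ in some explanation. Run its model in domains $I$ and $J$ with the same latent values. Each ancestor of $y$ either lies in $\mathbf Z$ or has the same mechanism in both runs. If the runs agree on $\mathbf Z$, induction shows that they agree on $y$. The two events in (2) are therefore disjoint, and their probabilities sum to at most one. ∎

### A.8. Proof for Theorem 5.2

$(1\Rightarrow2)$ Since $\mathcal P$ has no bidirected edge, every LEG is a DAG. By Lemma 4.3, a LEG of the true $\mathcal I$-MAG explains $P$. Lemma 5.5 gives an erasure form on it. Let $\mathcal M$ be any member of the class, with LEG $\mathcal M^\circ$. Lemma 4.3 puts $\mathcal M^\circ$ in the class, and Lemma 5.6 moves the erasure form to it. By Lemma 5.7, $\mathcal M$ explains $P$.

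$(2\Rightarrow3)$ This follows from the definition of $\mathcal P$.

$(3\Rightarrow1)$ We use two observations.

First, consider a latent DAG whose variables all take values $\pm1$. An arbitrarily small perturbation of its probability tables makes it $c$-faithful. Indeed, unfaithful tables of a discrete Bayesian network form a null set (Meek, 1995). Apply this to each domain, and to each pair of domains viewed as one network with an added $F$ node.

Second, we can make any observed variable continuous by multiplying it by an independent positive continuous magnitude, with its children reading only the sign. This changes no independence or invariance.

Now let $z\notin\mathbf\Gamma$ be a proxy. Choose $x\ne z$ and a set $I\Delta J\ni x,z$ that is minimal among the symmetric differences containing $x$. Name the two domains so that $x\in I$. Put

$$\mathbf S=(\mathbf K\setminus(I\Delta J))\cup\{z\}.$$

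By minimality, every $tar(F)$ containing $x$ meets $\mathbf S$.

Choose $y\notin\mathbf K$. Let $\mathcal D_*$ contain $x\to y$ and, for each $s\in\mathbf S$, the edges $s\to x$, $s\leftrightarrow x$, $s\to y$ and $s\leftrightarrow y$. Leave all other nodes isolated.

The $F$-neighbors of both $x$ and $y$ are exactly the $F$ nodes whose targets meet $\mathbf S$. This remains true if $x\to y$ is reversed in $\mathcal D_*$. The two $\mathcal I$-MAGs are DAGs that differ in a covered edge. Thus $\mathcal P$ contains $x\circ\!\!-\!\!\circ y$ and has no bidirected edge.

Set $X_z=-1$, $X_x=2\beta_x-1$ and $X_y=X_x$. In every graph of the class, the ancestors of $y$ lie in $\mathbf S\cup\{x,y\}$. So Rule 12 applies with $\mathbf Z=\{z\}$. For $\zeta=-1$ and $B=(0,\infty)$, the sum in (2) equals 2.

Perturb to obtain $c$-faithfulness, and make every variable except $z$ continuous. The sum still exceeds 1. By Lemma 5.8, every explanation contains $x\to y$, so $\mathcal P$ is not exact. ∎

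### A.9. Proof for Theorem 6.1

With no proxies, each target $z$ has a node $F_z$ with $tar(F_z)=\{z\}$.

**Lemma A.1.** *Suppose there are no proxies and $\mathcal M$ explains $P$. Let $a\to b$ be a covered edge between two non-targets without spouses in $\mathcal M$. Then its reversal explains $P$.*

*Proof.* Take a model over a saturated $\mathcal D$ with $\mathcal I$-MAG $\mathcal M$. We first arrange that $a$ and $b$ read the same latents, apart from private noise.

*Case 1: $a$ and $b$ have no $F$-neighbor.* Let $v=a$, and let $\Sigma$ be the latents read by $T(v)$. By Lemma 4.2(c), every reader $w\notin T(v)$ of $\Sigma$ has $v\in T(w)$. These outside readers have $pa(v)\cup\{v\}$ among their parents, and they are pairwise joined by $\leftrightarrow$ in $\mathcal D$.

Take the bits to be random. Since $T(v)$ contains no target, moralization shows that, given $X_{pa(v)}$, the pair $(\Sigma,X_v)$ is independent of the bits, the other latents and the other ancestors of $v$.

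Draw $X_v$ from its conditional law given $X_{pa(v)}$, using private noise. Let the outside readers share one new latent. They use it to draw $\Sigma'$ from the law of $\Sigma$ given $(X_{pa(v)},X_v)$, and read $\Sigma'$ in place of $\Sigma$. With this substitution, the joint law of $\Sigma$, the bits, the other latents and $X_{\mathrm{An}(v)}$ is preserved. So $P$ is unchanged.

This is a model over $\mathcal D$ with the bidirected edges at $v$ deleted. That graph still contains $\mathcal M[\mathbf V]$. It also contains $z\leftrightarrow u$ for every node $u$ and target $z\in T(u)\setminus\{u\}$, because both ends have $F$-neighbors. So its $\mathcal I$-MAG is $\mathcal M$, and it is saturated. Repeat with $v=b$.

*Case 2: $a$ and $b$ have an $F$-neighbor.* Some target $z$ lies in $T(a)$. Then $F_z$ is adjacent to both nodes, so $z\in T(b)$, and saturation gives $a\leftrightarrow b$ in $\mathcal D$. Give each of $a,b$ all spouses of the other in $\mathcal D$.

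We check that no pair $p,q$ becomes adjacent in the $\mathcal I$-MAG. Districts of $\mathbf S=\mathrm{An}(\{p,q\})$ can change only if $a\in\mathbf S$ and $b\notin\mathbf S$. The new district of $a$ then lies in the old district of $b$ on $\mathbf S\cup\{b\}$, which is $T(b)$ by Lemma 4.2(c).

So the new district and its parents lie in $\mathrm{Pa}_{\mathcal M}(b)=\mathrm{Pa}_{\mathcal M}(a)\cup\{a\}$. If $p,q$ both lie there, then $a\in\mathbf S$ forces one of them to be $a$. They were already adjacent. We may therefore let both nodes read every latent that either reads.

*The reversal.* In both cases, we can represent the graph by an augmented latent DAG in which $a\to b$ is covered, with private noise absorbed into the kernels. Reverse this edge and apply Bayes' rule. Neither node is a target, so the new kernels are the same in all domains. The distributions and separations are preserved, and the ancestor relation is that of the reversed MAG. ∎

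We now prove the theorem. Let $\mathcal M_0$ be a LEG of the true $\mathcal I$-MAG. It explains $P$ by Lemma 4.3. Its bidirected edges are exactly those of $\mathcal P$.

Consider a circle at $x$ on an edge to $y$. Some member of the class contains $x\to y$, and so does its LEG $\mathcal M_1$, which is also in the class. If $\mathcal M_0$ contains $x\to y$, we are done. Otherwise it contains $y\to x$, and the edge is $\circ\!\!-\!\!\circ$ in $\mathcal P$.

Connect $\mathcal M_0$ to $\mathcal M_1$ by Theorem 3.1(3). The ends of each reversed edge have the same spouses, so both are bound or neither is. Omit the reversals between bound nodes. They change only the parent sets of bound nodes, so the remaining reversals are still covered.

No reversed edge has a target $z$ as an endpoint. Otherwise $F_z$ would be adjacent to both ends, and Lemma 4.2(a) would direct the edge out of $z$ throughout the class.

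Lemma A.1 thus applies at every remaining step. Unless $x$ and $y$ are both bound, the resulting explanation contains $x\to y$. ∎

### A.10. Proof for Proposition 6.2

Let $w$ be a parent of $a,b,c$, and add $a\to b$ and $a\to c$. Give $\{a,c,d\}$ one shared latent and $\{b,d\}$ another. The MAG has these directed edges and has $d\leftrightarrow a$, $d\leftrightarrow b$ and $d\leftrightarrow c$. Its edge $a\to b$ is covered, so $\mathcal P$ contains $a\circ\!\!-\!\!\circ b$.

Let $s_v$ be the sign of $X_v$, and put

$$\varepsilon_0=P(s_c\ne s_d\mid s_w=-1),\qquad\varepsilon_1=P(s_a\ne s_d\mid s_w=1).$$

Let $e$ be the least error probability in predicting $s_d$ from $(X_w,X_a)$, given $s_w=-1$. We show that every model over an equivalent graph with $a\notin\mathrm{An}(b)$ satisfies

$$e\le\varepsilon_0+2\varepsilon_1.\tag{5}$$

*Structure of such a graph.* The triples $\langle w,v,d\rangle$ for $v\in\{a,b,c\}$ are unshielded colliders. So $w$ and $d$ have no observed parents, and they share no latent. The unshielded triple $\langle b,a,c\rangle$ is a non-collider, so $a$ is an ancestor of $c$. The collider $\langle b,d,c\rangle$ then shows that $d$ has no children.

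Let $\mathbf S$ be the district of $c$ in the subgraph on $\{w,a,b,c\}$. Since $\{w,a\}$ separates $b$ from $c$, we have $b\notin\mathbf S\cup\mathrm{Pa}(\mathbf S)$. The node $a$ has no child in $\mathrm{An}(\{a,b\})$. By (1), $b$ belongs to, or is a parent of, the district of $a$ in that set. Hence $a\notin\mathbf S$.

Let $\Sigma_2$ be the latents read by $\mathbf S\subseteq\{w,c\}$, and let $\Sigma_1$ be the rest. Then:

- $X_a$ is a function of $(X_w,\Sigma_1)$;
- $X_c$ is a function of $(X_w,X_a,\Sigma_2)$;
- $X_w$ is a function of only one of $\Sigma_1$ and $\Sigma_2$.

*The inequality.* Draw copies $0$ and $1$ of the model that share the latents read by $d$ and are otherwise independent. Condition on $s_w^0=-1$ and $s_w^1=1$. The value of $X_w$ in each copy is independent of the other copy. So each copy has the corresponding conditional law, and $s_d$ is common to both.

The two copies of $\Sigma_1$ are jointly independent of the two copies of $\Sigma_2$. By the list above, they remain so given $O=(X_w^0,X_w^1,X_a^0)$. Therefore $s_c^0$ and $s_a^1$ are independent given $O$.

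A fresh draw from the law of $s_c^0$ given $O$ thus differs from $s_a^1$ as often as $s_c^0$ does, which is with probability at most $\varepsilon_0+\varepsilon_1$. It differs from $s_d$ with probability at most $\varepsilon_0+2\varepsilon_1$. Since $X_w^1$ is independent of copy $0$, this proves (5).

*A violation.* In the original graph, let $X_w$ and the latent $U$ of $\{a,c,d\}$ be independent fair signs. Set $X_c=X_d=U$ and $X_b=1$. Set $X_a=U$ if $X_w=1$, and $X_a=1$ otherwise. Then $\varepsilon_0=\varepsilon_1=0$ and $e=1/2$.

Perturb as in Appendix A.8 to obtain a faithful binary distribution that still violates (5). Independent magnitudes make all variables continuous without changing $e$, $\varepsilon_0$ or $\varepsilon_1$. In either version, every explanation contains $a\to b$. ∎
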